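# Deterministic Approximate Outlier Mining in High Dimensions in Time Near-Linear in the Number of Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

The weight of a point is the sum of its distances to its $k$ nearest neighbors, and the top $n$ outliers of a data set are its $n$ heaviest points. For $N$ points in $d$ dimensions under the $L_t$ metric, Angiulli and Pizzuti approximate the top outliers within a factor $O(kd^{1+1/t})$ in time $O(d^2Nk)$. This paper presents a deterministic algorithm, called *CovOut*, that for fixed $t$ and $h$-bit integer coordinates runs in time $d^2N\cdot\mathrm{poly}(h,\log N,\log d)$, whatever the values of $k$ and $n$. For $1\le t\le2$ it approximates the weight of every point, and hence the top outliers, within a factor $O(\min\{d,\log N/\log\log N\}^{1/t})$. The Euclidean factor is thus $O(\sqrt{\log N/\log\log N})$ in every dimension. For $2<t<\infty$ the factor is polylogarithmic in $N$. The algorithm works by covering all close pairs with sets of small diameter. We show that for $1\le t\le2$ its dependence on $N$ is the best possible for covers whose overlap is polynomial in $d$ and $\log N$. The results are asymptotic, and the hidden constants and exponents are large.

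## 1 Introduction

Outlier mining asks for the few objects of a data set that least resemble the others. In the distance-based formulation of Angiulli and Pizzuti [7], each point is scored by its *weight*, the sum of the distances to its $k$ nearest neighbors, and the $n$ points of largest weight are reported. Comparing all pairs of points is too expensive on large data sets. It is therefore natural to ask how accurately the outliers can be found in time near-linear in the number $N$ of points and polynomial in the dimension $d$.

The main theorem of [7] gives one answer. The first phase of their algorithm *HilOut* is deterministic, costs $O(d^2Nk)$ under mild assumptions on the parameters, and guarantees the factor $2kd^{1/t}(2d+1)$ under the $L_t$ metric. This guarantee deteriorates with both the neighborhood size and the dimension.

In this paper we remove the dependence on $k$ and the polynomial dependence on $d$ from the factor, and the dependence on $k$ from the running time, without using randomness. We assume that $t$ is fixed and that coordinates are $h$-bit integers. The notation $\tilde O$ hides factors polynomial in $h$, $\log N$ and $\log d$. Put
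$$\lambda=\log N/\log\log N .$$
The algorithm *CovOut* estimates the weights of all the points with the following guarantees.

| Metric | Approximation factor | Time |
|---|---|---|
| $1\le t\le 2$ | $O(\min\{d,\lambda\}^{1/t})$ | $\tilde O(d^2N)$ |
| $2<t<\infty$ | $O(\min\{d^{1-1/t},\ \log^{(t+1)/2}N\})$ | $\tilde O(d^2N)$ |
| $2<t<\infty$, fixed $\varepsilon>0$ | $O(\log^{1/2+\varepsilon}N)$ | $\tilde O(d^{O(1)}N)$ |
| $t=\infty$ | $O(\min\{d,\ \lambda\log\log 4d\})$ | $\tilde O(d^2N)$ |

The central case is $t=2$. There we construct sets of diameter $O(r\sqrt\lambda)$ such that every pair at distance at most $r$ lies in one of them, while each point lies in only $\tilde O(d)$ of them. A randomized algorithm would begin with a random projection. The usual derandomization of that step inspects all $N^2$ pairs, which we cannot afford.

We avoid this by treating close and distant pairs differently. The projection directions always come in complete orthogonal bases, which protects every close pair no matter how the bases are chosen. We then choose the bases so as to separate the distant pairs. These pairs are never listed. They are represented by a small number of products of subsets.

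A second ingredient, valid in any metric space, converts such covers into weight estimates at a cost independent of $k$. The bound $\lambda\log\log 4d$ for $t=\infty$ comes from applying this conversion to a cover of Krauthgamer, Petruschka and Petruschka [22].

The polylogarithmic factors in our running time are very large, and we do not claim an advantage over *HilOut* on data sets of practical size.

Section 2 reviews earlier work. Section 3 collects definitions and auxiliary properties. Section 4 describes the algorithm, analyzes its cost and its error in the Euclidean case, and extends it to the other metrics. Section 5 shows the limit of the approach.

## 2 Related Work

*Distance-based* outliers were introduced by Knorr and Ng [21]. Ramaswamy et al. [28] rank points by the distance to the $k$-th neighbor. The weight, and the notion of approximation used here, come from [7].

*Shifted orderings and quadtrees* give deterministic algorithms. The analysis in [7] rests on the shifting lemma of Chan [11], which uses $d+1$ orderings and loses a factor $O(d^{1+1/t})$. Locality-sensitive orderings [12] reach the factor $1+\varepsilon$ for nearest neighbors, and Har-Peled and Kumar [17] treat $k$-neighbor scores, in both cases at a cost exponential in $d$.

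*Randomized* methods avoid this cost. Locality-sensitive hashing [19, 5, 6] finds $c$-approximate Euclidean neighbors of all points in time $dN^{1+O(1/c^2)+o(1)}$, and it yields covers of close pairs and spanners [16]. Charikar et al. [13] obtain random partitions with separation parameter $O(\sqrt{\log N})$ in polynomial time. The work closest to ours is [22]. It samples such partitions with parameter $\sqrt{\log N}\,\mathrm{poly}(\log\log N)$ in time $N^{1+o(1)}\mathrm{poly}(d)$, and it announces a near-linear-time version. Our covers are weaker objects than these partitions, but they suffice for outlier mining, are built deterministically, and have factor $o(\sqrt{\log N})$. Czumaj and Sohler [14] use sampling to estimate the sum of all the weights in a general metric.

*Deterministic high-dimensional* methods for $L_1$ and $L_2$ have been slower. The data structures of [18] and [22, Theorem 3.2] take polynomial preprocessing time. Derandomized dimension reduction [15] processes each vector to be preserved, here each pair of points. Alman et al. [3] obtain $(1+\varepsilon)$-approximate Hamming neighbors in slightly subquadratic time. To our knowledge, deterministic algorithms with time $N\,\mathrm{poly}(d,\log N)$ had only factors polynomial in $d$ for Euclidean data, even when $k=1$. For $L_\infty$, fast deterministic covers are given in [22].

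Several of our tools are borrowed. Lemma 1 is a tabulated form of the spherical cubes of Kindler et al. [20], derandomized in the manner of [13]. Removing dense balls before hashing is an idea from data-dependent hashing [6], and finding them through the coordinatewise median appears in [25]. Hadamard matrices with random signs are used in [1], fourth moments for derandomization in [10], and walks on expanders in [2]. Section 4.3 uses an Assouad-type embedding [8] and the repeated application of Mazur maps from [23]. The new parts are the near-linear-time choice of directions, the deterministic cover built on it, and the conversion of covers into weights.

## 3 Definitions

### 3.1 Outliers and covers

The data set **DB** consists of $N\ge16$ points, possibly repeated, with integer coordinates in $[0,2^h)$. We assume $1\le k<N$ and $1\le n\le N$. Arithmetic on reals, floors and fixed powers have unit cost. Hidden constants may depend on $t$, and logarithms are binary. The $L_t$ distance is written $\mathrm d_t$, and $\|\cdot\|$ is the Euclidean norm.

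**Definition 1 (Weight).** The weight of $p$ is $\omega_k(p)=\sum_{i=1}^k\mathrm d_t(p,nn_i(p))$, where $nn_i(p)$ is the $i$-th nearest neighbor of $p$ among the other points of **DB**.

**Definition 2 (Approximation [7]).** A set of $n$ data points is an *$F$-approximation* of the top $n$ outliers if, for each $i\le n$, its $i$-th largest weight is at least $1/F$ times the $i$-th largest weight in **DB**.

**Definition 3 (Deficit).** Let $B(p,r)$ be the set of data points within distance $r$ of $p$, including $p$. The *deficit* of $p$ at radius $r$ is
$$f(p,r)=\max\{0,\ k+1-|B(p,r)|\}.$$
It equals the number of indices $i\le k$ with $\mathrm d_t(p,nn_i(p))>r$.

**Definition 4 (Cover).** Let $c\ge1$. An *$(r,c,\tau)$-cover* of a point set $Y$ is a list of subsets of $Y$ such that:

- any two points at distance at most $r$, distinct or not, lie in a common subset;
- every subset has diameter at most $cr$;
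- every point lies in at most $\tau$ subsets.

We call $c$ the *factor* and $\tau$ the *overlap* of the cover.

### 3.2 Space partitions

In place of shifted space-filling curves we use a small family of partitions of a low-dimensional space. The family does not depend on the data, so it is computed once and stored in a table.

**Lemma 1.** *Let $m\ge1$ and $w=1024\lceil\sqrt m\rceil$. In time $2^{O(m\log 2m)}$ one can deterministically construct $T=O(m\log2m)$ partitions $P_1,\dots,P_T$ of $\mathbb R^m$ such that:*

1. *every cell has $L_\infty$ diameter at most $w$;*
2. *two points at Euclidean distance at most $\sqrt{8m}$ are separated by at most $T/8$ of the partitions;*
3. *the cell of a given partition containing a given point can be identified in time $O(m)$.*

**Proof.** Put $s=w/2$ and $L=3s$. We partition $\mathbb Z^m$, and give each real point the cell of its coordinatewise floor. Call a pair of integer points *close* if their distance is at most $4\sqrt m$. The floors of two points as in item 2 are close. Up to translation by $L\mathbb Z^m$ there are at most $M=L^{2m}$ close pairs, counting the pairs $(x,x)$.

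Let $\phi(i)=\max\{0,s-|i|\}$ on $\mathbb Z$, and $\Phi(x)=\prod_i\phi(x_i)$ on $\mathbb Z^m$. A subscript $z$ denotes translation by $z$. We have $\|\phi\|^2\ge2s^3/3$ and $\|\phi-\phi_1\|^2=2s$, so $\|\phi-\phi_z\|^2\le2sz^2$. Hence $\rho(z)=\langle\phi,\phi_z\rangle/\|\phi\|^2$ lies in $[0,1]$ and satisfies $1-\rho(z)\le3z^2/(2s^2)$. For $z\in\mathbb Z^m$ it follows that
$$\|\Phi-\Phi_z\|^2=2\|\Phi\|^2\Big(1-\prod_i\rho(z_i)\Big)\le\frac{3\|z\|^2}{s^2}\|\Phi\|^2. \tag{1}$$

For $y\in\mathbb Z^m$ and $\theta\in\{1,\dots,s^{2m}\}$, call $\{x:\Phi(x-y)^2\ge\theta\}$ a *tile*. Its $L_\infty$ diameter is at most $2s-2$. A *pattern* is the family of tiles having a given $\theta$ and a given value of $y$ modulo $L$. Distinct tiles of a pattern are more than $s$ apart, so at most one of them meets a given close pair.

A pattern *touches* a pair if its tiles contain at least one endpoint. It *cuts* the pair if they contain one endpoint but not the other. A close pair $(x,x')$ is touched by at least $\|\Phi\|^2$ patterns. By the Cauchy–Schwarz inequality and (1), the number of patterns that cut it is
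$$\sum_y|\Phi(x-y)^2-\Phi(x'-y)^2|\le2\|\Phi\|\,\|\Phi-\Phi_{x-x'}\|\le\frac{8\sqrt{3m}}{s}\|\Phi\|^2\le\frac{\|\Phi\|^2}{32}.$$

Suppose the classes of close pairs are given positive costs. We build a partition by applying patterns in sequence, each tile forming a cell from its still unassigned points. A pair is *open* until some applied pattern touches it. By averaging over all patterns, while open pairs remain there is a pattern that touches open pairs of positive total cost and cuts at most $1/32$ of that cost. We find one by exhaustive search and apply it.

After at most $M$ applications no pair is open, so all points are assigned. An open pair that is touched and not cut ends up in one cell. The partition therefore separates at most $1/32$ of the total cost.

Start with unit costs and build $T=16\lceil\log M\rceil$ partitions, doubling after each one the costs of the pairs it separates. A pair separated $\xi$ times satisfies $2^\xi\le M(33/32)^T$, which gives $\xi\le T/8$. This proves item 2, and item 1 follows from the diameter of the tiles.

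For item 3, store for each $x$ modulo $L$ the pattern that assigned it and the offset $y-x$ of its tile. The whole construction costs $L^{O(m)}$. $\square$

### 3.3 Further definitions and properties

**Definition 5 (Spread set).** A nonempty finite set $S\subset\mathbb R^d$ is *$\Delta$-spread* if every Euclidean ball of radius $\Delta$ contains fewer than $3|S|/4$ of its points.

**Lemma 2.** *In time $O(d|S|)$ a set $S$ can be partitioned into at most $1+\log|S|$ sets of diameter at most $6\Delta$, called cores, and a remainder that is empty or $\Delta$-spread.*

**Proof.** Compute a coordinatewise median $\mu$ of $S$. If at least $3|S|/4$ points lie within $3\Delta$ of $\mu$, remove them as a core and repeat. Otherwise stop. The sizes decrease geometrically, which bounds the time and the number of cores.

Suppose that a set $I$ of at least $3|S|/4$ points lies within $\Delta$ of some $y$. In each coordinate $i$, at least half of the points $x\in S$ satisfy $|x_i-y_i|\ge|\mu_i-y_i|$, and at least $|S|/4$ of these belong to $I$. Thus
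$$\tfrac14|S|\,\|\mu-y\|^2\le\sum_{x\in I}\|x-y\|^2\le|S|\Delta^2 .$$
Hence $I$ lies within $3\Delta$ of $\mu$, and the process does not stop at $S$. $\square$

We refer to this operation as *peeling at radius $\Delta$*.

We also use explicit expanders [4]. There is an absolute constant $D$ with the following property. For every $s$ one can deterministically build, in time $s\,\mathrm{polylog}(2s)$, a regular graph on $s$ vertices of degree at most $D$ whose random-walk matrix has norm at most $1/2$ on vectors of zero sum. For bounded $s$, the complete graph with loops serves. Edges are regarded as ordered pairs, so each endpoint of a uniformly random edge is a uniformly random vertex.

**Lemma 3.** *In such an expander the following hold.*

1. *The neighbors of a set containing at least half of the vertices make up at least $4/5$ of the vertices.*
2. *If the vertices are the points of a $\Delta$-spread set, then at least $1/16$ of the edges are longer than $\Delta/8$.*

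**Proof.** Apply the walk matrix to the indicator of a set of density $x\ge1/2$. The result is supported on the neighbors of the set, has mean $x$, and has mean square at most $x^2+x(1-x)/4$. By Cauchy–Schwarz its support has density at least $4x/(1+3x)\ge4/5$.

For item 2, put $K(p,q)=1-\exp(-\|p-q\|^2/\Delta^2)$. The Gaussian kernel is positive semidefinite, so $K$ is a squared distance between vectors of a Hilbert space. By the spectral gap, the average of $K$ over the edges is at least half of its average over all ordered pairs. As the set is spread, the edge average is therefore at least $(1-e^{-1})/8>5/64$. Edges of length at most $\Delta/8$ have $K\le1/64$, and all edges have $K\le1$. So at least $4/64$ of the edges are longer than $\Delta/8$. $\square$

Finally, let $\psi(x)=(x^2-\frac14)(7-x^2)/12$. For a unit vector $z$ and a uniformly random $u\in\{-1,1\}^d$, the variable $\langle u,z\rangle$ has second moment $1$ and fourth moment at most $3$. Consequently
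$$\psi\le1,\qquad\psi(x)\le0\ \text{ for }|x|\le\tfrac12,\qquad\mathbb E\,\psi(\langle u,z\rangle)\ge\tfrac15. \tag{2}$$

## 4 Algorithm

The algorithm *CovOut* estimates the deficits of all points at a geometric sequence of radii, and adds them up. Let $c$ be the factor guaranteed by the procedure that builds the covers.

1. For $i=0,\dots,h+\lceil\log d\rceil$, build a cover of **DB** at radius $r_i=2^i/(8c)$. Apply the procedure *Count* to it, obtaining a number $\hat f_i(p)$ for each point $p$.
2. Set $\hat\omega(p)=\sum_i2^i\hat f_i(p)$.
3. Return the $n$ points with the largest values of $\hat\omega$.

Until Section 4.3 the metric is Euclidean. The covers are built by the procedure *Cover*, which calls the procedure *Directions*. Both accept real coordinates.

Fix the constants
$$\gamma=1/160,\qquad\eta=\gamma/8,\qquad\delta=\gamma\eta^2/2,\qquad\ell_0=\lceil4/\delta\rceil .$$
Let $m=\max\{\ell_0,\lfloor\varepsilon_0\lambda\rfloor\}$, where the constant $\varepsilon_0>0$ is small enough for the table of Lemma 1 to be built in time $O(N)$. Then $m=\Theta(\lambda)$. With $w$ as in that lemma, put
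$$\Delta=32w,\qquad W=228\Delta .$$

**Cover.** The input is a set $Y$ of at most $N$ points and a radius, which we scale to $1$.

If $d\le m$, apply Lemma 1 in dimension $d$ to the points multiplied by $\sqrt{8d}$, and output the nonempty cells of all the partitions. This is a cover with factor $O(\sqrt d)$ and overlap $\tilde O(d)$. Given the table, it is computed in time $\tilde O(d^2|Y|)$.

Otherwise, pad $d$ to a power of two. Let $H_1,\dots,H_d\in\{-1,1\}^d$ be the rows of the Walsh–Hadamard matrix, whose entries are computed when needed. A *state* is a pair $(j,b)$ in $V=\{1,\dots,d\}\times\{1,\dots,T\}$, and we fix an expander on $V$. A *cluster* is a subset of $Y$ labelled by a state. Clusters are kept in a list, with repetitions allowed.

The procedure makes *passes* until $Y$ is empty. A pass starts with one cluster equal to $Y$ for each state, and with a parameter $a=N$. While $a\ge81^{\ell_0}$, it sets $\ell=\min\{m,\lfloor\log_{81}a\rfloor\}$ and performs the following *round*.

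1. Replace each cluster by one copy for each neighbor of its state, labelled by that neighbor. A copy is *large* if it has at least $9^\ell$ points. The other copies are kept unchanged.
2. Call *Directions* on the large clusters. It returns sign vectors $\sigma_1,\dots,\sigma_\ell\in\{-1,1\}^d$. Let $A_j$ be the $m\times d$ matrix whose first $\ell$ rows are the coordinatewise products $\sigma_i\circ H_j$, and whose other rows are zero.
3. Split each large cluster of state $(j,b)$ into *parts*, according to the cell of $P_b$ that contains $A_jp$.
4. Peel each part $Z$ at radius $W$. For each core, pick a point $x$ of it and output all the points of $Z$ within $6W+1$ of $x$. Replace the large cluster by the nonempty remainders of its parts, which keep its state.
5. Multiply $a$ by $e^{-\delta\ell/2}$.

After the last round, define the *load* of a point as the total size of the clusters containing it. A point is *light* if its load is at most twice the average load over $Y$. For each $q\in Y$, output the *star* consisting of $q$ and of the light points that share a cluster with $q$ and lie within distance $1$ of it. Then delete the light points from $Y$. This ends the pass.

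**Directions.** This procedure maintains a partition of each of its input clusters into *atoms*. The atoms serve only to choose the signs, and are discarded afterwards.

An atom is either *loose* or *tight*. A tight atom $\alpha$ has a center $o_\alpha$, which is a point of the cluster within $6\Delta$ of every point of $\alpha$. Every ordered pair of atoms of the same cluster, equal or not, is either *live* or *dead*. When atoms are subdivided, pairs of pieces inherit the status of the original pair, and pieces inherit type and center unless stated otherwise.

Initially each cluster is a single loose atom, which forms a live pair with itself. Step $i=1,\dots,\ell$ consists of three operations.

*(a) Clean.* Peel each loose atom at radius $\Delta$. Each core becomes a tight atom, with one of its points as center. The remainder, if nonempty, stays loose. Kill every pair of tight atoms whose centers are within $216\Delta$ of each other. Build an expander, with edge set $E_\alpha$, on each loose atom $\alpha$.

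*(b) Choose.* Associate a polynomial $g_{\alpha\beta}(u)$ with each live pair $(\alpha,\beta)$. If $\alpha$ is loose, put
$$g_{\alpha\beta}(u)=\frac1{2|E_\alpha|}\sum_{\substack{(p,p')\in E_\alpha\\ \|p-p'\|>4w}}\psi\!\left(\frac{\langle u,p-p'\rangle}{\|p-p'\|}\right).$$
If only $\beta$ is loose, use the same expression with $\beta$ in place of $\alpha$. If both atoms are tight, put
$$g_{\alpha\beta}(u)=\psi\!\left(\frac{\langle u,o_\alpha-o_\beta\rangle}{\|o_\alpha-o_\beta\|}\right)-\frac{v_\alpha(u)+v_\beta(u)}{(27\Delta)^2},\qquad v_\alpha(u)=\frac1{|\alpha|}\sum_{p\in\alpha}\langle u,p-o_\alpha\rangle^2 .$$
Define
$$G(\sigma)=\sum|\alpha||\beta|\,g_{\alpha\beta}(\sigma\circ H_j),$$
where the sum runs over the live pairs of all clusters, and $j$ is the first component of the state of the cluster concerned. By the method of conditional expectations, find $\sigma_i$ such that $G(\sigma_i)$ is at least the mean of $G$ over $\{-1,1\}^d$.

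*(c) Cut.* Give each point $p$ of a cluster of state $(j,b)$ the value $\langle\sigma_i\circ H_j,p\rangle$. Divide each atom $\alpha$ into the set $\alpha^-$ of its $\lceil\eta|\alpha|\rceil$ lowest points, the set $\alpha^+$ of its $\lceil\eta|\alpha|\rceil$ highest points, and the rest, if any. A singleton is not divided, and for it $\alpha^-=\alpha^+=\alpha$. Kill every pair of new atoms whose ranges of values are more than $w$ apart.

**Count.** The input is an $(r,c,\tau)$-cover of **DB**, in any metric. Call a set of the cover *big* if it has more than $k/(2\tau)$ points. Greedily select a maximal family of pairwise disjoint big sets. For a set $X$ of points, let $\Gamma(X)$ be the union of the sets of the cover that meet $X$.

For each selected set $X$, compute $\min\{k+1,|\Gamma(\Gamma(X))|\}$ by a breadth-first search that stops as soon as $k+1$ distinct points have been found.

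If $p$ lies in no big set, put $\hat f(p)=k$. Otherwise take a big set containing $p$ and a selected set $X$ that meets it, and put
$$\hat f(p)=\max\{0,\ k+1-|\Gamma(\Gamma(X))|\}.$$

### 4.1 Complexity analysis

The cost of *Cover* depends on how fast the clusters shrink, so we begin with the progress made by *Directions*. Sums over $C$ in the next lemma run over its input clusters.

**Lemma 4.** *The procedure Directions takes time $\tilde O(d+d\sum|C|)$ and working space $\tilde O(d+\sum|C|)$. The number of triples $(C,p,q)$, with $C$ of state $(j,b)$ and $p,q\in C$, such that*
$$\|p-q\|>W\qquad\text{and}\qquad\|A_j(p-q)\|_\infty\le w$$
*is at most $e^{-\delta\ell}\sum|C|^2$.*

**Proof.** Let $\Psi$ be the sum of $|\alpha||\beta|$ over the live pairs. Initially $\Psi=\sum|C|^2$. If $(p,q)$ lies in a pair of atoms killed by (a), then $\|p-q\|\le216\Delta+12\Delta=W$. If it lies in a pair killed by (c), then $\|A_j(p-q)\|_\infty>w$. So the triples in the statement number at most the final value of $\Psi$. Operation (a) does not increase $\Psi$, and it suffices to show that (b) and (c) together multiply it by at most $1-\delta$.

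For a live pair, let $\nu_{\alpha\beta}(u)$ be the fraction of $(p,q)\in\alpha\times\beta$ with $|\langle u,p-q\rangle|>w$. We claim that
$$g_{\alpha\beta}(u)\le\nu_{\alpha\beta}(u)\ \text{ for all }u,\qquad\mathbb E\,g_{\alpha\beta}(u)\ge\gamma, \tag{3}$$
where the expectation is over uniformly random signs.

Suppose first that one of the atoms, say $\alpha$, is loose. If an edge $(p,p')$ contributes a positive term, then $|\langle u,p-p'\rangle|>2w$ by (2). Every $q\in\beta$ then differs in value by more than $w$ from $p$ or from $p'$. Averaging over the edges, whose endpoints are uniform in $\alpha$, and using $\psi\le1$, gives the first inequality. After (a) the atom $\alpha$ is $\Delta$-spread, and $\Delta/8=4w$. Lemma 3 and (2) therefore give $\mathbb E\,g_{\alpha\beta}\ge\frac12\cdot\frac1{16}\cdot\frac15=\gamma$.

Suppose now that both atoms are tight, so that $\|o_\alpha-o_\beta\|>216\Delta$. Then $g_{\alpha\beta}(u)$ is the average over $(p,q)\in\alpha\times\beta$ of
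$$\psi\!\left(\frac{\langle u,o_\alpha-o_\beta\rangle}{\|o_\alpha-o_\beta\|}\right)-\frac{\langle u,p-o_\alpha\rangle^2+\langle u,q-o_\beta\rangle^2}{(27\Delta)^2}.$$
This quantity is at most $1$. If it is positive, then $|\langle u,o_\alpha-o_\beta\rangle|>108\Delta$, while $|\langle u,p-o_\alpha\rangle|$ and $|\langle u,q-o_\beta\rangle|$ are both below $27\Delta$. In that case $|\langle u,p-q\rangle|>w$, which gives the first inequality. The expectation is at least $\frac15-2\cdot6^2/27^2>\frac1{10}$. This proves (3).

For uniformly random $\sigma$, each $\sigma\circ H_j$ is uniformly random. By (3), the chosen signs therefore satisfy
$$\sum|\alpha||\beta|\,\nu_{\alpha\beta}(\sigma_i\circ H_j)\ge G(\sigma_i)\ge\gamma\Psi .$$
Since $\nu_{\alpha\beta}\le1$, the live pairs with $\nu_{\alpha\beta}\ge\gamma/2=4\eta$ contribute at least $\gamma\Psi/2$ to $\Psi$.

Consider such a pair, and put $u=\sigma_i\circ H_j$. Let $x$ be the smallest value in $\alpha^+$ and $y$ the largest value in $\beta^-$. If $(\alpha^+,\beta^-)$ is not killed, then $x-y\le w$. Any $(p,q)$ with $\langle u,p-q\rangle>w$ must then satisfy $\langle u,p\rangle>x$ or $\langle u,q\rangle<y$. Fewer than $\eta|\alpha|$ points satisfy the first condition and fewer than $\eta|\beta|$ the second, so these $(p,q)$ form a fraction less than $2\eta$ of $\alpha\times\beta$. The same argument applies to $(\alpha^-,\beta^+)$ and the condition $\langle u,p-q\rangle<-w$.

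As $\nu_{\alpha\beta}\ge4\eta$, one of these two pairs is killed, and this removes at least $\eta^2|\alpha||\beta|$ from $\Psi$. The total decrease is at least $\eta^2\gamma\Psi/2=\delta\Psi$, as required.

We turn to the cost. At the start of step $i$ a cluster has at most $3^{i-1}$ loose atoms. Each produces at most $1+\log N$ tight atoms, and each of these has at most $3^{\ell-i+1}$ final pieces. So a cluster never has more than $O(\ell3^\ell\log N)$ atoms. Because $9^\ell\le|C|\le N$, it has $\tilde O(|C|)$ pairs of atoms. Operations (a) and (c) thus cost $\tilde O(d|C|)$ per cluster.

After collecting coefficients, $G$ has at most one term for each expander edge, each point of a tight atom, and each pair of tight atoms. These are $\tilde O(\sum|C|)$ terms. Each is a polynomial of degree at most four in a single linear form $\langle\sigma,z\rangle$, where $z$ is determined by $j$ and two input points.

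When some signs have been fixed, the unfixed part of this form has vanishing odd moments. Its second moment is $\sum z_l^2$ and its fourth moment is $3(\sum z_l^2)^2-2\sum z_l^4$, the sums running over the unfixed coordinates. We maintain these two sums and the fixed part of the form for each term. Fixing one more sign then costs $\tilde O(1)$ per term, and the stated bounds follow. $\square$

**Lemma 5.** *Given the table of Lemma 1, Cover takes time $\tilde O(d^2|Y|)$ and space $\tilde O(d|Y|)$, and each point lies in $\tilde O(d)$ output sets. Count takes time $O(\tau^2N)$ and space $O(\tau N)$.*

**Proof.** We may assume $d>m$. Consider one pass. After $i$ rounds each point lies in at most $D^i|V|$ clusters, so their total size is at most $S_i=D^i|V||Y|$. We show by induction that, with the current value of $a$,
$$\sum_C|C|^2\le aS_i. \tag{4}$$

This holds initially, since $a=N$. In round $i$, after the copying, the sum is at most $aS_i$, where $a$ has not yet been updated. Since $81^\ell\le a$, the clusters that are not large contribute at most $9^\ell S_i\le9^{-\ell}aS_i$.

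Each remainder produced in the round is $W$-spread, so at least a quarter of its ordered pairs are at distance more than $W$. These pairs also satisfy $\|A_j(p-q)\|_\infty\le w$, because the remainder lies in one part. By Lemma 4 the remainders contribute at most $4e^{-\delta\ell}aS_i$. As $\ell\ge\ell_0$, we have $\delta\ell\ge4$, and the new sum is at most
$$5e^{-\delta\ell}aS_i\le e^{-\delta\ell/2}aS_i .$$
This proves (4).

A round with $\ell=m$ lowers $\ln a$ by $\delta m/2$, so there are $O(\log N/m)=O(\log\log N)$ such rounds. In any other round $\ell\ge\frac12\log_{81}a$, and $\ln a$ shrinks by a constant factor. The number of rounds is thus $R=O(\log\log N)$. It follows that $D^R$ is polylogarithmic in $N$ and that $S_R=\tilde O(d|Y|)$.

By Lemmas 1, 2 and 4, round $i$ takes time $\tilde O(dS_i)$ and space $\tilde O(S_i)$. It places each point in at most $(1+\log N)D^i|V|$ output sets.

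When the rounds end, $a=O(1)$, so $\sum|C|^2=O(S_R)$ by (4). The stars can therefore be found by examining all pairs inside the clusters, in time $\tilde O(dS_R)$. The average load is $\sum|C|^2/|Y|=\tilde O(d)$. Hence a light point lies in $\tilde O(d)$ stars, and any other point lies only in its own. At least half of the points are light, so there are at most $1+\log N$ passes.

In *Count*, at most $2\tau N/k$ sets are selected. A search scans each set at most once. Every incidence between a point and a set that it examines involves one of the at most $k+1$ points it finds, so the search costs $O(k\tau)$. All the searches together cost $O(\tau^2N)$, and the remaining work is $O(\tau N)$. $\square$

### 4.2 Approximation error

We first show that no close pair is lost, although the signs depend on the data.

**Lemma 6.** *The output of Cover is a Euclidean cover of $Y$ with factor $O(\sqrt{\min\{d,\lambda\}})$.*

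**Proof.** The case $d\le m$ was settled in the description of the procedure. Otherwise every output set has diameter at most $12W+2=O(\sqrt m)$.

Let $\|p-q\|\le1$, and consider the first pass in which one of the two points is deleted. Say that a state *holds* the pair if some cluster with that state contains both points. We claim that after each round either the pair lies in an output set, or at least half of the states hold it. Before the first round all states hold it.

Fix a round, and put $z=p-q$. Whatever the signs are, the orthogonality of the rows $H_j$ gives
$$\frac1d\sum_{j=1}^d\|A_jz\|^2=\sum_{i=1}^\ell\|\sigma_i\circ z\|^2\le m .$$
So $\|A_jz\|\le\sqrt{8m}$ for at least $7/8$ of the indices $j$. For each such $j$, Lemma 1 shows that $A_jp$ and $A_jq$ share a cell of $P_b$ for at least $7/8$ of the indices $b$. Call these states $(j,b)$ *good*. They make up at least $3/4$ of $V$.

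Suppose half of the states hold the pair before the round. By Lemma 3, at least $4/5$ of the states hold it after the copying. Hence at least half of the states are good and hold the pair.

In a cluster with a good state that contains both points, either nothing happens or the two points fall in the same part. If one of them belongs to a core of that part, both are within $6W+1$ of the point picked in the core, and they are output together. Otherwise both stay in the remainder. This proves the claim.

Thus, unless the pair has already been output, $p$ and $q$ share a cluster when the rounds end. One of them is light, and it belongs to the star of the other. $\square$

**Lemma 7.** *For any $t$, if CovOut is supplied with $L_t$ covers of factor $c$, then every point $p$ satisfies*
$$\omega_k(p)\le\hat\omega(p)\le32c\,\omega_k(p),$$
*and the output is a $32c$-approximation of the top $n$ outliers.*

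**Proof.** We first show that *Count*, on a cover of radius $r$, returns
$$f(p,4cr)\le\hat f(p)\le2f(p,r). \tag{5}$$

The sets containing $p$ cover $B(p,r)$. If none of them is big, then $|B(p,r)|\le k/2$. So $f(p,r)\ge k/2$, and $\hat f(p)=k$ satisfies (5).

Otherwise $p\in\Gamma(X)$ for the selected set $X$ used for $p$, and hence $B(p,r)\subseteq\Gamma(\Gamma(X))$. Each point of $\Gamma(\Gamma(X))$ is within $2cr$ of $X$, the point $p$ is within $cr$ of $X$, and $X$ has diameter at most $cr$. Hence $\Gamma(\Gamma(X))\subseteq B(p,4cr)$, and (5) holds again.

Let $x$ be the distance from $p$ to one of its $k$ nearest neighbors. Either $x=0$ or $1\le x\le d2^h$. Since $4cr_i=2^{i-1}$, we have
$$\sum_{i:\,4cr_i<x}2^i\ge x,\qquad\sum_{i:\,r_i<x}2^i\le16cx .$$
For $x>0$ the first inequality comes from the term $i=\lceil\log x\rceil$, and the second is a geometric sum. Adding over the $k$ neighbors and applying (5) gives the bounds on $\hat\omega(p)$.

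Let $\omega^{(i)}$ be the $i$-th largest weight in **DB**, with $i\le n$. Since the estimates are upper bounds, the $i$ largest estimates are all at least $\omega^{(i)}$. The corresponding $i$ points are returned, and each has weight at least $\omega^{(i)}/(32c)$. $\square$

**Theorem 1.** *Let **DB** consist of $N$ points in $d$ dimensions with $h$-bit integer coordinates, under the Euclidean metric. For all $k$ and $n$, CovOut deterministically estimates every weight within a factor*
$$F=O\Big(\sqrt{\min\{d,\ \log N/\log\log N\}}\Big)$$
*and returns an $F$-approximation of the top $n$ outliers. It takes time $\tilde O(d^2N)$ and space $\tilde O(dN)$.*

**Proof.** The table costs $O(N)$, and there are $O(h+\log d)$ radii. Lemma 5, with $\tau=\tilde O(d)$, bounds the cost of each radius. Lemmas 6 and 7 bound the error. $\square$

### 4.3 Other metrics

Only the construction of the covers has to change. We use two known deterministic results.

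- **Covers of graphs [9].** Given an unweighted graph with $N$ vertices and $E$ edges, one can compute in time $\tilde O(N+E)$ a family of vertex sets, each of diameter $O(\log N)$, such that every ball of radius $2$ lies in one set and every vertex lies in $O(\log N)$ sets.
- **Covers in $L_\infty$ [22, Theorem 2.3].** Given $r>0$ and $0<\rho<1$, one can compute in time $O(N^{1+\rho}\rho^{-1}d^2\log N)$ a family of sets, each of diameter $O(r\rho^{-1}\log\log4d)$, such that every $B(p,r)$ lies in one set and every point lies in $O(N^\rho\rho^{-1}\log N)$ sets.

**Theorem 2.** *Fix $t\in[1,\infty]$, and let **DB** consist of $N$ points in $d$ dimensions with $h$-bit integer coordinates. For all $k$ and $n$, estimates of all the $L_t$ weights within a factor $F$, and an $F$-approximation of the top $n$ outliers, can be computed deterministically in time $\tilde O(d^2N)$, where:*

1. *$F=O(\min\{d,\lambda\}^{1/t})$ if $1\le t\le2$, and in this case the space is $\tilde O(dN)$;*
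2. *$F=O(\min\{d^{1-1/t},\log^{(t+1)/2}N\})$ if $2<t<\infty$;*
3. *$F=O(\min\{d,\lambda\log\log4d\})$ if $t=\infty$.*

*For $2<t<\infty$ and fixed $\varepsilon>0$, the factor $F=O(\log^{1/2+\varepsilon}N)$ is attained in time $\tilde O(d^{O(1)}N)$, with constants and exponents depending on $t$ and $\varepsilon$.*

**Proof.** By Lemmas 5 and 7 it suffices to construct covers with these factors within the stated bounds. The overlap must be $\tilde O(d)$, or $\tilde O(d^{O(1)})$ for the last assertion.

The $L_t$ and $L_2$ norms agree up to a factor $d^{|1/2-1/t|}$. So Lemma 6 gives the factor $O(d^{1/t})$ for $t\le2$, and $O(d^{1-1/t})$ for $t\ge2$. For $t=\infty$, the remaining bound follows from the cited $L_\infty$ cover with $\rho=1/\lambda$.

*The case $1\le t<2$.* Replace each coordinate $x$ by the $2(h+1)$ numbers
$$2^{-i(1-t/2)}\,\mathrm{dist}\big(x+b2^i,\ 2^{i+2}\mathbb Z\big),\qquad0\le i\le h,\quad b\in\{0,1\}.$$
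Consider two integers of $[0,2^h)$ at distance $z\ge1$. The squared distance between their images is at most
$$2\sum_i2^{-i(2-t)}\min\{z,2^{i+1}\}^2\le K_tz^t$$
for a constant $K_t$, by summing two geometric series.

For a lower bound, take $i=\lceil\log z\rceil$. The two distance functions with this index have slopes $\pm1$, and their breakpoints are the even and the odd multiples of $2^i$, respectively. At most one multiple of $2^i$ lies strictly between the two integers, so one of the functions changes by exactly $z$. The squared distance is therefore at least $(2z)^{t-2}z^2\ge z^t/2$.

Thus the squared Euclidean distance between the images of two data points lies between $\frac12\mathrm d_t(p,q)^t$ and $K_t\mathrm d_t(p,q)^t$. A Euclidean cover of the images at radius $(K_tr^t)^{1/2}$, with factor $O(\sqrt\lambda)$, is then an $L_t$ cover at radius $r$ with factor $O(\lambda^{1/t})$. The dimension has grown only by a factor $2(h+1)$.

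*The case $2<t<\infty$.* Put $\theta=t/2$, and let $M$ be the Mazur map, $M(x)_i=\mathrm{sgn}(x_i)|x_i|^\theta$. On real numbers it satisfies
$$2^{1-\theta}|x-y|^\theta\le|M(x)-M(y)|\le\theta|x-y|\max\{|x|,|y|\}^{\theta-1}.$$
Summing squares, and using Hölder's inequality for the upper bound, we obtain for vectors of $L_t$ norm at most $cr$
$$2^{1-\theta}\|x-y\|_t^\theta\le\|M(x)-M(y)\|\le\theta(2cr)^{\theta-1}\|x-y\|_t. \tag{6}$$
We define two operations on an $(r,c,\tau)$-cover.

To *refine* it, translate each of its sets so that one of its points is the origin, apply $M$, and run *Cover* on the image at radius $\theta(2cr)^{\theta-1}r$. By (6) and Lemma 6, the resulting sets form a cover at radius $r$ with factor $\kappa^{1/\theta}c^{1-1/\theta}$, where $\kappa=O(\sqrt{\log N})$. By Lemma 5 the overlap is $\tilde O(d\tau)$ and the time is $\tilde O(d^2\tau N)$.

To *thin* it, join one point of each set to all the others. Edges have length at most $cr$, and points within distance $r$ are at most two edges apart. The cited graph cover therefore gives an $(r,O(c\log N),O(\log N))$-cover in time $\tilde O(\tau N)$.

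Start from the cover of factor $O(d^{1-1/t})$ and thin it. Then repeatedly refine and thin. Each repetition costs $\tilde O(d^2N)$ and replaces $c$ by $c_*^{1/\theta}c^{1-1/\theta}$, where
$$c_*=\kappa\cdot O(\log N)^\theta=O(\log^{(t+1)/2}N).$$
In other words, it raises the ratio $c/c_*$ to the power $1-1/\theta$. After $O(\log\log(dN))$ repetitions we have $c\le2c_*$, which proves item 2.

Now refine $i$ more times without thinning. The factor becomes at most $\kappa(2c_*/\kappa)^{(1-1/\theta)^i}$. This is $O(\log^{1/2+\varepsilon}N)$ for a constant $i$ depending on $t$ and $\varepsilon$. The overlap is $\tilde O(d^i)$ and the time is $\tilde O(d^{i+1}N)$, which proves the last assertion. $\square$

## 5 Limit of the Method

For $1\le t\le2$, no construction of covers with small overlap can improve the factor $\lambda^{1/t}$ by more than a constant. The proof adapts the noise argument behind the lower bounds for locality-sensitive hashing [24, 27].

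**Proposition 1.** *Let $1\le t<\infty$, $\mathbf{DB}=\{0,1\}^d$ and $r=(d/4)^{1/t}/c$. Every $(r,c,\tau)$-cover of **DB** has $\tau\ge\frac12e^{d/(64c^t)}$. In particular, if $\tau$ is polynomial in $d=\log N$, then $c=\Omega(\lambda^{1/t})$.*

**Proof.** Let $x$ be a uniformly random point of the cube. Obtain $y$ by flipping each bit of $x$ independently with probability $\varepsilon=1/(8c^t)$. Since $r^t=2\varepsilon d$, Markov's inequality gives $\mathrm d_t(x,y)\le r$ with probability at least $1/2$.

A set $C$ of the cover lies in a Hamming ball of radius $d/4$. By Hoeffding's inequality its density $\mu_C$ is at most $e^{-d/8}$. The small-set expansion theorem [26, Chapter 9] states that $\Pr[x\in C,\ y\in C]\le\mu_C^{1/(1-\varepsilon)}$, which is at most $\mu_C^{1+\varepsilon}$. As $\sum_C\mu_C\le\tau$, we conclude that
$$\tfrac12\le\sum_C\mu_C^{1+\varepsilon}\le\tau e^{-\varepsilon d/8}.\qquad\square$$

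This proposition concerns covers. It is not a lower bound for arbitrary outlier detection algorithms.

## 6 Conclusions

For fixed $1\le t\le2$ and $h$-bit integer coordinates, the factor $O(kd^{1+1/t})$ of Angiulli and Pizzuti can be replaced by $O(\min\{d,\log N/\log\log N\}^{1/t})$. The algorithm is deterministic, and its time $\tilde O(d^2N)$ and space $\tilde O(dN)$ do not depend on $k$ or $n$. For every fixed finite $t>2$, the same time gives a factor polylogarithmic in $N$.

We leave open whether the deterministic time can be lowered to $\tilde O(dN)$, whether the Euclidean factor can be matched for $2<t<\infty$, and whether methods that do not use covers can do better in near-linear time.
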